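# Limits of Closed-Form Estimation for Nonlinear Moving Averages: No Polynomial Rate in Polynomial Time Below Lipschitz Smoothness, Assuming Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a nonparametric moving-average term can be fitted both quickly and accurately. The model is $y_t=\epsilon_t+g(\epsilon_{t-1})$ with standard Gaussian innovations. The map $g$ is bounded by one, Hölder with exponent $r\le1$ and constant $1/2$, and stably invertible. Up to logarithms, exhaustive search has excess forecast risk $O(N^{-r/(r+2)})$, and when $r=1$ a logarithmic number of least-squares regressions achieves $O(N^{-2/3})$. Our main result concerns every $r<1$. Assuming that sparse learning parity with noise (LPN) is hard over fixed finite fields of characteristic two, no polynomial-time forecaster has worst-case excess risk $O(N^{-a})$ for any $a>0$. We also prove an unconditional version for statistical-query methods that use windows of length $N^{o(1)}$.

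## 1 Introduction

Forecasting systems refit their models often, so the cost of estimation matters along with its accuracy. Nonlinear autoregressions do well on both counts. Their regressors are observed, and a basis expansion turns estimation into one least-squares problem. The regressors of a moving-average term are past innovations, which must be reconstructed using the very function being estimated.

Liu and Lin (2025) propose to handle both terms by projection. Their Galerkin–ARIMA method regresses the series on basis functions of its lags, and then regresses the residuals on basis functions of lagged residuals. They state a polynomial risk bound under a linear Gaussian reference model, and interpret it as a rate for nonlinear maps of any Hölder exponent. Their proposal raises a question that goes beyond any one estimator. Can an invertible nonparametric moving average be forecast at a polynomial rate by a closed-form procedure, or by any fast procedure?

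We study the smallest case, which has one lag, one unknown function of one variable, and a known Gaussian innovation law. The paper makes three contributions.

First, we prove a computational lower bound for a fixed class $\mathcal G_r$ of bounded, $r$-Hölder, stably invertible maps. If $r<1$ and sparse LPN is hard over fixed fields of characteristic two, no polynomial-time forecaster attains any polynomial rate uniformly over $\mathcal G_r$ (Theorem 3). This covers every polynomial-time choice of basis, penalty and number of stages. It also applies to every ARMA or seasonal class containing $\mathcal G_r$.

Second, we prove the same limitation without a complexity assumption for methods that see the series only through approximate moments of windows of length $N^{o(1)}$ (Theorem 4).

Third, two upper bounds, proved by standard arguments, locate the obstruction. Exhaustive search attains a polynomial rate on $\mathcal G_r$ (Theorem 1), so the data contain enough information. Iterated least squares attains a polynomial rate on $\mathcal G_1$, whose members are contractions (Theorem 2), so the restriction $r<1$ is sharp for these classes.

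## 2 Background and Related Work

### 2.1 Nonlinear Moving Averages

Let $\epsilon_t$ be independent $\mathcal N(0,1)$ variables, and let

$$y_t=\epsilon_t+m_t,\qquad m_t=g(\epsilon_{t-1}).\tag{1}$$

Then $m_{t+1}=g(y_t-m_t)$. Given a candidate map $h$, the natural forecast comes from the residual recursion

$$\tilde m_{t+1}=h(y_t-\tilde m_t).\tag{2}$$

Invertibility means that (2), run with $h=g$, forgets its starting value (Granger and Andersen, 1978; Blasques et al., 2018). An estimated map is useful only if (2) also tolerates a small difference between $h$ and $g$. We require both properties.

### 2.2 Sparse Noisy Linear Equations

Fix a finite field $\mathbb F$ and an integer $k_0\ge3$. A *sparse LPN sample* is a pair $(V,Z)$, where $V$ is uniform among the vectors in $\mathbb F^n$ with exactly $k_0$ nonzero entries.

- In the *planted* case, $Z=\langle V,S\rangle+\nu$. The secret $S\in\mathbb F^n$ is uniform and common to all samples. The noise $\nu$ is independent, equal to zero with probability $1/2$ and otherwise uniform on $\mathbb F$.
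- In the *null* case, $Z$ is uniform and independent of $V$.

The usual conjecture is that polynomial-time algorithms cannot distinguish these cases from $n^c$ samples when $c<k_0/2$. Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). Versions over larger fields are used by Applebaum et al. (2017) and Dao et al. (2023). Kothari et al. (2017) and Bangachev et al. (2024) give evidence for this family of conjectures.

### 2.3 Related Work

Alternating between reconstruction of a latent regressor and nonparametric regression is due to Bühlmann and McNeil (2002), in the GARCH setting. Deng, Shen and Chan (2026) obtain nearly optimal rates for such an iteration when the map is a contraction in its latent arguments. Theorem 2 adapts this idea to (1).

The closest earlier lower bounds concern probabilistic automata (Kearns et al., 1994) and hidden Markov models (Mossel and Roch, 2006; Sharan et al., 2018). We borrow from them the idea of letting a hidden state accumulate a parity. In those models the state space grows, and transitions and emissions can be designed separately, so intermediate results need never be emitted.

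Model (1) does not offer that freedom. Its hidden variables are independent Gaussians. All information passed from one date to the next is contained in $m_t$, which is also the conditional mean of the observation. Every intermediate result is therefore exposed to regression, and the map must be continuous.

To hide these intermediate results we use masking by secret sharing (Ishai, Sahai and Wagner, 2003). We also represent weak noisy leakage by rare probes, following Duc, Dziembowski and Faust (2014). Rejection sampling in reductions (Brennan, Bresler and Huleihel, 2018) and addition of colliding equations (Blum, Kalai and Wasserman, 2003) are standard tools. Theorem 4 uses the statistical-query model of Kearns (1998) and an orthogonality argument as in Blum et al. (1994). The new ingredient is a masked computation that produces its own masks and survives both arithmetic carries and continuous interpolation.

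## 3 The Model, the Estimators and a Hard Family

### 3.1 Problem Setup and Notation

A forecaster computes $\hat y_{N+1}$ from $y_1,\dots,y_N$ and independent randomness. Its excess risk is

$$\mathcal R_N(\hat y,g)=\mathbb E(\hat y_{N+1}-y_{N+1})^2-1=\mathbb E(\hat y_{N+1}-m_{N+1})^2 .$$

Our maps satisfy $|g|\le1$, so we may assume $|\hat y_{N+1}|\le1$. A *polynomial-time forecaster* is a randomized algorithm that reads polynomially many binary digits of the data and stops in time polynomial in $N$. We write $\varphi$ for the standard normal density.

### 3.2 Two Least-Squares Forecasters

Put $\ell=\lceil\log_2N\rceil$ and reserve the last $\ell$ observations for the final forecast. Cut the rest into blocks of length $\ell+1$, leaving one unused observation after each block. Since (1) is 1-dependent, the blocks and the reserved observations are independent.

**Exhaustive search.** Put $\delta=N^{-2r/(r+2)}$. Partition $[-\log N,\log N]$ into $O(\delta^{-1/r}\log N)$ intervals of length at most $\delta^{1/r}$. Let $\mathcal H$ consist of the step functions on this partition with values in $(\delta/2)\mathbb Z\cap[-1,1]$, extended by zero. For $h\in\mathcal H$, let $F_h$ be the result of $\ell$ steps of (2), started at zero. Choose the $F_h$ with the least total squared error in predicting the last observation of each block.

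**Iterated projection.** Divide the blocks into $\ell$ equal groups, discarding any remainder. Partition $[-\log N,\log N]$ into $K=\lceil N^{1/3}\rceil$ equal cells, with the complement as one more cell. Start with $F_0=0$. Given $F_j$, use group $j+1$ to regress the last observation $y_t$ of each block on the cell indicators of

$$X=y_{t-1}-F_j(y_{t-2},\dots,y_{t-1-j}).$$

Set the coefficients of empty cells to zero and clip all coefficients to $[-1,1]$. If $\hat g_j$ is the fitted step function, put $F_{j+1}=\hat g_j(X)$. The forecast uses $F_\ell$.

### 3.3 The Hard Family

Fix $r<1$ and integers $k\ge2$ and $b\ge1$. Put

$$d=14+\Big\lceil\frac{10}{1-r}\Big\rceil,\qquad J=2b+1,\qquad B=2J+1 .$$

**Channels and shares.** Take $2D$ complete $B$-ary trees, with leaves at level 1 and roots at level $k$. Call the vertices *channels*, and number them $1,\dots,H$ in nondecreasing order of level. Divide the roots into two families of size $D$, labelled 0 and 1.

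Each channel $i$ owns a set $\mathcal E_i$ of $B$ *shares*. Number all shares $e=1,\dots,W$, where $W=BH\le3DB^k$, and let $i(e)$ be the owner of $e$. If $i$ is not a leaf, match its shares bijectively with its children by $e\mapsto\mathrm{ch}(e)$.

Choose vectors $\mu_e\in\mathbb F_2^D$ such that

$$\sum_{e\in\mathcal E_i}\mu_e=0\ \text{ for every }i,\qquad \sum_{e\in\alpha}\mu_e\ne0\ \text{ whenever }1\le|\alpha|\le J+1.\tag{3}$$

To see that they exist, draw them uniformly subject to the first condition. Since $B>J+1$, each sum in the second condition is uniform on $\mathbb F_2^D$. A union bound succeeds once $(3DB^k+1)^{J+1}<2^D$. Fix such a $D$.

**Scales and digits.** Everything so far is constant. For a large integer $n$, put

$$P=2n^2,\quad R=4\lfloor n^{1/H}/4\rfloor,\quad A_i=PR^{i-1},\quad\omega=n^{-7},\quad\Delta=n^{-d},\quad\Lambda=n^4\Delta .$$

Thus $A_i\le2n^3$. The $i$th *digit* of a real number $x$ is $w_i(x)=\lfloor x/A_i\rfloor\bmod2$. Let $w^{(0)}(x),w^{(1)}(x)\in\mathbb F_2^D$ collect the digits of the two root families. For an integer $j$, define

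$$v_e(j)=w_{\mathrm{ch}(e)}(j)+\big\langle\mu_e,\,w^{(j\bmod2)}(j)\big\rangle\in\mathbb F_2,$$

omitting the first term when $i(e)$ is a leaf. The second term is the *mask*.

Define the *index* of an integer by $\iota(2j)=j\bmod n$ and $\iota(2j+1)=\lfloor j/n\rfloor\bmod n$. The map $\iota$ has period $P$. If $j$ is uniform modulo $P$, then $(\iota(j),\iota(j-1))$ is uniform on $\mathbb Z_n^2$.

**The maps.** A *table* is a function $S:\mathbb Z_n\to\mathbb F_2^W$, with coordinates $S_e$. Put

$$j_e(x)=\lfloor x-2e\omega\rfloor,\qquad\lambda_e(x)=\min\{1,\ \omega^{-1}\operatorname{dist}(x-2e\omega,\mathbb Z)\},$$

$$s_e(x)=(-1)^{v_e(j_e(x))+S_e(\iota(j_e(x)))},$$

$$G_S(x)=\frac12\sum_{e=1}^WA_{i(e)}\lambda_e(x)s_e(x),\qquad g_S(z)=\Delta\,G_S(z/\Delta).\tag{4}$$

The sign $s_e$ changes only where $\lambda_e$ vanishes, so $g_S$ is continuous and piecewise linear. At each point, at most one $\lambda_e$ is below one.

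## 4 Theoretical Analysis

### 4.1 Assumptions

**(A1) Smoothness.** We have $|g|\le1$ and $|g(u)-g(v)|\le\frac12|u-v|^r$ for all $u,v$.

**(A2) Stable invertibility.** For every measurable $h:\mathbb R\to[-1,1]$, every constant $\tilde m_1\in[-1,1]$ and every $t\ge1$, recursion (2) satisfies

$$\mathbb E(\tilde m_{t+1}-m_{t+1})^2\le6\big(2^{-t}+\|h-g\|_\infty^{1/2}\big).$$

**(A3) Sparse LPN.** For every $c$ there is a $k_0\ge3$ with the following property. For each fixed finite field of characteristic two, no randomized polynomial-time algorithm, given $n^c$ samples of sparsity $k_0$, distinguishes the planted and null cases with error probability tending to zero.

Let $\mathcal G_r$ be the class of maps satisfying (A1) and (A2). Assumption (A3) is implied by the conjecture in Section 2.2, and is used only in Theorem 3.

When $r=1$, (A1) implies (A2). Indeed, with $\delta=\|h-g\|_\infty\le2$, the error in (2) is at most $\min\{2,\,2^{1-t}+2\delta\}$. Its square is at most $4\cdot2^{-t}+4\delta$, and $4\delta\le6\sqrt\delta$.

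### 4.2 Attainable Rates

**Theorem 1 (Statistical rate).** *For $0<r\le1$, exhaustive search satisfies*

$$\sup_{g\in\mathcal G_r}\mathcal R_N(\hat y,g)=O\big(N^{-r/(r+2)}\log^3N\big).$$

**Theorem 2 (Closed form under contraction).** *Iterated projection satisfies*

$$\sup_{g\in\mathcal G_1}\mathcal R_N(\hat y,g)=O\big(N^{-2/3}\log^2N\big).$$

The proofs are in Appendices A.2 and A.3.

### 4.3 Computational Complexity

**Theorem 3 (Main result).** *Assume (A3), and let $0<r<1$. For every polynomial-time forecaster and every $a>0$,*

$$\limsup_{N\to\infty}\ N^a\sup_{g\in\mathcal G_r}\mathcal R_N(\hat y,g)=\infty .$$

The first step of the proof places the whole hard family in one fixed class.

**Proposition 1.** *Fix $r<1$, $k$ and $b$. For all sufficiently large $n$, every $g_S$ belongs to $\mathcal G_r$ and satisfies $\mathbb E\,g_S(\epsilon_0)^2\ge9\Delta^2$.*

The masks cancel within each channel, so a forecaster who knows $S$ recovers one more level of digits at each date. This gives invertibility.

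For a forecaster who does not know $S$, the situation is different. To high accuracy, the likelihood has low degree in the shares at each date. Every nonconstant monomial of low degree retains a mask, and tracing that mask backwards involves the table at $k$ different dates. The series can therefore be simulated from noisy linear equations with at least $k$ terms. The number $k$ is arbitrary, while the exponent in the signal size $\Delta=n^{-d}$ depends only on $r$. This separation rules out every polynomial rate. Appendices A.4–A.8 give the full proof.

### 4.4 Moment-Based Estimators

Fix window lengths $\ell_N=N^{o(1)}$. A *statistical-query method with budget $N$* makes at most $N$ adaptive queries. A query is a measurable function $\phi:\mathbb R^{\ell_N}\to[-1,1]$, and a valid answer is any number within $1/N$ of $\mathbb E\phi(y_1,\dots,y_{\ell_N})$. The method then outputs a predictor $F:\mathbb R^{\ell_N-1}\to[-1,1]$. Its computation is unrestricted.

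This model idealizes multistage regression, whose normal equations consist of moments of functions of lagged values and residuals.

**Theorem 4 (Unconditional lower bound).** *Let $0<r<1$, $a>0$ and $\ell_N=N^{o(1)}$. For all sufficiently large $N$ and every statistical-query method with budget $N$, there are a map $g\in\mathcal G_r$ and valid answers for which the output has excess risk greater than $N^{-a}$. For a randomized method, this holds with probability at least $1/2$.*

The proof is in Appendix A.9.

## 5 Discussion and Future Work

The lower bounds are not caused by approximation error or by a poor choice of basis. By (4), every hard map is a combination, with coefficients $\pm1$, of $Wn$ known piecewise linear functions. In the proofs, $N$ can be an arbitrarily large fixed power of this dimension. Nor does the constant $1/2$ in (A1) matter for the lower bounds, since the Hölder constants of the hard maps tend to zero.

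The results concern worst-case risk, and the unfavorable map changes with $N$. They do not predict poor performance on any particular economic series.

Three questions remain open here. We do not determine the exact minimax exponent on $\mathcal G_r$. We do not treat classes with a fixed Lipschitz constant larger than one. Finally, we do not know whether hardness over $\mathbb F_2$ alone would suffice for Theorem 3.

## 6 Conclusion

On the classes $\mathcal G_r$ with $0<r\le1$, a polynomial forecasting rate is always statistically possible. Under (A3), it is possible in polynomial time exactly when $r=1$, and then repeated least squares suffices. Hölder continuity and stable invertibility are thus not enough to support a fast estimator with a uniform polynomial rate, even with a single moving-average lag.

## A Proofs of Theoretical Results

### A.1 Additional notation

From Appendix A.4 on, $n$ is sufficiently large. Constants may depend on $r,k,b$, but not on $n$ or the tables. We write $Y_t=y_t/\Delta$. For $s\in\{\pm1\}^W$ and a set $\alpha$ of shares, put

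$$s^\alpha=\prod_{e\in\alpha}s_e,\qquad Q(s)=\frac12\sum_eA_{i(e)}s_e .$$

Call $x$ *plain* if its fractional part exceeds $(2W+1)\omega$. At a plain point, $\lambda_e(x)=1$ and $j_e(x)=\lfloor x\rfloor$ for every $e$, so $G_S(x)=Q(s(x))$. Call $z$ *safe* if $\operatorname{dist}(z/A_i-\frac12,\mathbb Z)>B/R$ for every $i$.

For $p\le1$ we have $p\sum_{j\in\mathbb Z}\varphi(x+jp)\le2$. This gives the following fact.

**(P)** If a random variable has density at most $2\varphi(\cdot-z)$ for some $z$, it falls in a periodic set of period at most one and relative length $\theta$ with probability at most $4\theta$.

### A.2 Proof of Theorem 1

Let $\mathcal R(h)$ be the excess risk of $F_h$. By (A1), some $h\in\mathcal H$ is within $\delta$ of $g$ on $[-\log N,\log N]$. Replacing $h$ by $g$ outside this interval leaves the recursion unchanged unless some $|\epsilon_t|$ in the block exceeds $\log N-2$. Hence (A2) gives $\min_h\mathcal R(h)\le C(\sqrt\delta+1/N)$.

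Let $N'\asymp N/\ell$ be the number of blocks. At the last date of a block, put $u=F_h-m_t$ and

$$Z_h=(y_t-F_h)^2-\epsilon_t^2=u^2-2u\epsilon_t.$$

Since $|u|\le2$ and $u$ is independent of $\epsilon_t$,

$$\mathbb Ee^{-Z_h/4}=\mathbb Ee^{-u^2/8}\le e^{-\mathcal R(h)/16}.$$

Independence of the blocks and Jensen's inequality give

$$\mathbb E\max_{h\in\mathcal H}\Big(\frac{N'\mathcal R(h)}{16}-\frac14\sum_{\text{blocks}}Z_h\Big)\le\log|\mathcal H| .$$

The selected $\hat h$ minimizes $\sum Z_h$, and $\mathbb EZ_h=\mathcal R(h)$. Therefore

$$\mathbb E\mathcal R(\hat h)\le4\min_h\mathcal R(h)+16\log|\mathcal H|/N'.$$

Finally, $\log|\mathcal H|\le C\delta^{-1/r}\log^2N$. Substituting the value of $\delta$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Condition on the first $j$ groups, and let $\mathcal R_j$ be the excess risk of $F_j$. Let $\bar g(X)$ be the conditional mean of $m_t$ given the cell of $X$. This is also the conditional mean of $y_t$.

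Since $X-\epsilon_{t-1}=m_{t-1}-F_j$, (A1) gives $\|g(X)-m_t\|_2\le\frac12\sqrt{\mathcal R_j}$. The function $\bar g$ is the best step-function predictor of $m_t$, and $|X|\le|\epsilon_{t-1}|+2$. Comparing it with a step approximation of $g$ gives

$$\|\bar g(X)-m_t\|_2\le\tfrac12\sqrt{\mathcal R_j}+C(\log N)/K .$$

A group has $N''\asymp N/\ell^2$ blocks. Consider a cell of probability $p$ and count $U$. The variance of $y_t$ in the cell is at most 2, so the cell contributes at most

$$p\big(2\,\mathbb E[U^{-1};U\ge1]+\mathbb P(U=0)\big)\le4p\,\mathbb E(U+1)^{-1}\le4/N''$$

to $\mathbb E(\hat g_j(X)-\bar g(X))^2$. By the triangle inequality,

$$(\mathbb E\mathcal R_{j+1})^{1/2}\le\tfrac12(\mathbb E\mathcal R_j)^{1/2}+CN^{-1/3}\log N .$$

Iterate $\ell$ times from $\mathcal R_0\le1$. ∎

### A.4 Digits and forgetting

**Lemma 1.** *For every sign vector $s$, we have $Q(s)\in P/2+P\mathbb Z$. For every real $z$ and every channel $i$,*

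$$(-1)^{w_i(z-Q(s))}=s^{\mathcal E_i}\,\Phi_{i,z}(s),$$

*where $\Phi_{i,z}$ depends only on the shares of channels below $i$. If $z$ is safe, $\Phi_{i,z}$ is constant.*

*Proof.* Let $p_i$ be the number of negative signs in $\mathcal E_i$, so that $Q(s)=\sum_iA_i(B/2-p_i)$. The first claim holds because $B$ is odd and $R$ is even.

Now divide by $A_i$. The channels above $i$ contribute an even integer, since $4\mid R$. The channels below $i$ contribute a number $\vartheta$ with $|\vartheta|\le B/R$. Hence

$$w_i(z-Q(s))\equiv p_i+\lfloor z/A_i-B/2-\vartheta\rfloor\pmod2 .$$

If $z$ is safe, the floor does not depend on $\vartheta$. ∎

**Lemma 2.** *Let $(S_t)$ be deterministic tables. Suppose that the conditional density of $y_t$ given the past is at most $2\varphi(\cdot-z_t)$, with $z_t$ predictable. Let $M$ and $M'$ solve*

$$M_{t+1}=G_{S_t}(Y_t-M_t)$$

*from two predictable values at time $t_0$. Then*

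$$\mathbb P(M_{t_0+\ell}\ne M'_{t_0+\ell})\le(C/R)^{\lfloor\ell/(k+2)\rfloor}.$$

*Proof.* Write $x_t=Y_t-M_t$ and $x'_t=Y_t-M'_t$. Consider the event that $x_t$ and $x'_t$ are plain, and that $Y_{t+1},\dots,Y_{t+k+1}$ are plain and safe. By (P), its conditional probability given the past is at least $1-C/R$. Solutions that meet stay together, so it suffices to show that $M_{t+k+2}=M'_{t+k+2}$ on this event.

By Lemma 1 and induction, $M_{t+l}$ and $M'_{t+l}$ lie in $P/2+P\mathbb Z$ for $1\le l\le k+1$. Thus $x_{t+l}$ and $x'_{t+l}$ are plain and congruent modulo $P$. In particular, their integer parts have the same index and parity.

We claim that their digits agree at all levels below $l$. For $l=1$ there is nothing to prove. Suppose the claim holds for some $l\le k$, and let $i$ have level at most $l$. At a plain point the masks cancel in $s^{\mathcal E_i}$, by (3). This product therefore depends only on the index and on the digits of the children of $i$, so it is the same for both solutions. Since $Y_{t+l+1}$ is safe, Lemma 1 gives $w_i(x_{t+l+1})=w_i(x'_{t+l+1})$.

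At $l=k+1$ all digits agree, and hence all shares agree. ∎

### A.5 Proof of Proposition 1

Write $g=g_S$. By (4), $\|g\|_\infty\le Cn^3\Delta\le\Lambda$, and $g$ has Lipschitz constant at most $Cn^{10}$. Hence

$$|g(u)-g(v)|\le Cn^{-(d-3)(1-r)+10r}|u-v|^r .$$

The exponent of $n$ is negative, which proves (A1). At plain points $|G_S|\ge P/2$, so (P) gives the second-moment bound.

For (A2), put $\delta=\|h-g\|_\infty$. The error in (2) is at most $\min\{2,\,2\Lambda+\delta\}$. If $\delta\ge\Lambda$, its square is at most $\min\{4,9\delta^2\}\le6\sqrt\delta$. Assume from now on that $\delta<\Lambda$.

Put $\Omega=\omega\Delta$ and $\psi(u)=\min\{|u|,\Omega\}^{2/3}$. The function $\psi$ is subadditive. For a Gaussian $Z$ of unit variance and any mean,

$$\mathbb E\,\psi\big(g(Z+u)-g(Z)\big)\le\psi(u).\tag{5}$$

This is trivial if $|u|\ge\Omega$. Otherwise the difference vanishes unless $Z/\Delta$ is within $\omega$ of a point that is not plain. That event has probability at most $C\omega$. The left side of (5) is then at most $Cn^{-7}(n^{10}|u|)^{2/3}\le\psi(u)$.

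Take $1\le\ell\le t$. Let $m'$ follow (2) with the true map $g$, starting at time $t+1-\ell$ from $\tilde m_{t+1-\ell}$. Subadditivity and (5) give

$$\mathbb E\,\psi(\tilde m_{t+1}-m'_{t+1})\le\ell\delta^{2/3}.$$

This difference is at most $3\Lambda$ in absolute value, and $u^2\le9\Lambda^2\Omega^{-2/3}\psi(u)$ for $|u|\le3\Lambda$. Applying Lemma 2 to $m'/\Delta$ and $m/\Delta$ yields

$$\mathbb E(\tilde m_{t+1}-m_{t+1})^2\le18\Lambda^2\Omega^{-2/3}\ell\delta^{2/3}+8\Lambda^2(C/R)^{\lfloor\ell/(k+2)\rfloor}.$$

As $n\to\infty$, the quantities $\Lambda^2\Omega^{-2/3}$, $\Lambda$ and $1/R$ tend to zero. The right side is therefore at most $o(1)(\ell\delta^{2/3}+2^{-\ell})$, uniformly in $\ell$ and $\delta$. Taking $\ell=\min\{t,\lceil\log_2(1/\delta)\rceil\}$, with $\ell=t$ if $\delta=0$, proves (A2). ∎

### A.6 Reduction to independent clusters

Put $T=n^b$. For a sequence of tables $\mathbf S=(S_t)$, let $\mathbb P_{\mathbf S}$ be the law of $(y_1,\dots,y_T)$ when

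$$y_t=\epsilon_t+g_{S_{t-1}}(\epsilon_{t-1}).$$

Write $\mathbb P_S$ when all tables equal $S$. Write $\mathbb P_0$ for the mixture over independent uniform tables.

Let $\mathrm{He}_j$ be the Hermite polynomials, so that $\varphi(y-m)=\varphi(y)\sum_{j\ge0}m^j\mathrm{He}_j(y)/j!$. Let $\overline{\mathrm{He}}_j$ be $\mathrm{He}_j(y)\mathbf 1\{|y|\le\log n\}$ minus its Gaussian mean, and define

$$\rho(y,m)=\sum_{j=1}^J\frac{m^j}{j!}\,\overline{\mathrm{He}}_j(y).$$

For $|m|\le\Lambda$,

$$\int\rho\,\varphi\,dy=0,\qquad|\rho|\le n^{-2},\qquad\int\big|\varphi(y-m)-\varphi(y)(1+\rho(y,m))\big|\,dy\le n^{-J}.\tag{6}$$

Indeed, $\Lambda\le n^{-10}$ and $|\rho|\le C\Lambda(\log n)^J$. The omitted Hermite terms have $L^2(\varphi)$ norm at most $2\Lambda^{J+1}$, and truncation at $\log n$ costs less than any power of $1/n$.

Fix a constant $L>k$ so large that $(C/R)^{\lfloor(L-k)/(k+2)\rfloor}=O(n^{-J})$. This is possible because $R\asymp n^{1/H}$. Put $L_1=J(L+1)$.

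Declare each date in $[-T,T]$ a *probe*, independently with probability $1/n$. A *cluster* is a maximal run of consecutive dates in the union of the intervals $[t-L,t]$ over all probes $t$. We retain the clusters that meet $[1,T]$. If one of them is longer than $L_1$, we erase all probes and clusters.

Relabel the dates of a cluster as $1,\dots,\ell$. Put $M_1=0$ and $M_{t+1}=G_{S_t}(Y_t-M_t)$, with one modification: **for $t\le k$, every $\lambda_e$ in (4) is replaced by 1.** Define

$$f_{\mathbf S}(y)=\prod_{t\text{ a probe}}\big(1+n\rho(y_t,\Delta M_t)\big).\tag{7}$$

By (6) and successive integration, this is a probability density relative to $\mathcal N(0,I_\ell)$.

Let $\mathbb Q_{\mathbf S}$ be the following law of $(y_1,\dots,y_T)$. Draw the probes, draw the clusters independently from (7), and fill the other dates with independent standard normals. Define $\mathbb Q_S$ and $\mathbb Q_0$ as for $\mathbb P$.

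**Lemma 3.** *For every $\mathbf S$, the total variation distance between $\mathbb P_{\mathbf S}$ and $\mathbb Q_{\mathbf S}$ is at most $n^{-b}$.*

*Proof.* In the true process, $y_t$ has conditional density $\varphi(\cdot-m_t)$, and $m_{t+1}=g_{S_t}(y_t-m_t)$. On $[-T,T]$, replace this density by $\varphi(1+\rho(\cdot,m_t))$ and keep the recursion. By (6), the law changes by $O(Tn^{-J})$.

The modified process can be generated by first drawing the probes. One then uses $\varphi(1+n\rho(\cdot,m_t))$ at probes and $\varphi$ elsewhere. These densities are at most $2\varphi$.

Any $L+1$ consecutive dates of a cluster contain a probe. So a retained cluster longer than $L_1$ produces an interval of length $L_1$ that meets $[1,T]$ and contains $J$ probes. This has probability $O(Tn^{-J})$.

Condition on any other probe pattern. In each retained cluster, $M_t$ and $m_t/\Delta$ follow the same recursion for at least $L-k$ steps before the first probe. By Lemma 2, they agree at all probes of these clusters, except with probability $O(Tn^{-J})$. Until the first disagreement, the modified process can be coupled exactly with the process that uses $\Delta M_t$ at these probes. The latter has the cluster laws (7).

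The total error is $O(n^{b-J})=O(n^{-b-1})$. ∎

### A.7 The cluster density contains no short parity

**Lemma 4.** *For a cluster of length $\ell\le L_1$,*

$$f_{\mathbf S}(y)=1+\sum_{\tau\in\mathcal T}a_\tau(y)\chi_\tau(y,\mathbf S),\qquad\chi_\tau=(-1)^{\sum_{t=1}^\ell\sum_{\eta=0}^1\sum_{e\in\alpha_{t,\eta}}S_{t,e}(u_{t,\eta}(y))}.\tag{8}$$

*Each type $\tau$ specifies disjoint sets of shares $\alpha_{t,0},\alpha_{t,1}$ at every date, and functions $u_{t,\eta}$ with values in $\mathbb Z_n$. The following hold.*

1. *We have $|\mathcal T|\le C$ and $|a_\tau|\le C/n$. The functions $a_\tau$ and $u_{t,\eta}$ do not depend on $\mathbf S$ and are computable in polynomial time.*
2. *Under $\mathcal N(0,I_\ell)$, each value of the vector $(u_{t,\eta})\in\mathbb Z_n^{2\ell}$ has probability $(1+O(e^{-n}))\,n^{-2\ell}$.*
3. *Either all the sets $\alpha_{t,\eta}$ are empty, or at least $k$ of them are nonempty.*

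*Proof.* **Step 1: separate the interpolation.** Fix $y$ and $\pi\in\{\pm1\}^\ell$. Starting from $\theta_1=0$, put $x_t^\pi=Y_t-\theta_t$. Call $t$ a *ramp date* if $t>k$ and $\lambda_e(x_t^\pi)<1$ for some share $e=e_t$, which is then unique. Set

$$\theta_{t+1}=\frac P2+\frac12A_{i(e_t)}\big(\lambda_{e_t}(x_t^\pi)-1\big)\pi_t$$

at a ramp date, and $\theta_{t+1}=P/2$ otherwise. None of these quantities involves the tables.

Introduce formal bits $c=(c_{t,e})$. Starting from $M_1^\pi=0$, define

$$j_{t,e}=j_e(Y_t-M_t^\pi),\qquad s_{t,e}=(-1)^{c_{t,e}+v_e(j_{t,e})},\qquad M_{t+1}^\pi=Q(s_t)+\theta_{t+1}-P/2 .$$

By Lemma 1, $M_t^\pi\equiv\theta_t$ modulo $P$. Hence $j_{t,e}\equiv j_e(x_t^\pi)$ modulo $P$, whatever the value of $c$.

Let $I_t=\frac12(1+\pi_ts_{t,e_t})$ at a ramp date, and $I_t=\frac12(1+\pi_t)$ otherwise. Put

$$F_\pi(c)=\Big(\prod_{t=1}^\ell I_t\Big)\Big(\prod_{t\text{ a probe}}\big(1+n\rho(y_t,\Delta M_t^\pi)\big)-1\Big).$$

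Since $|\Delta M_t^\pi|\le\Lambda$, (6) gives $|F_\pi|\le C/n$.

Now substitute $c^\pi_{t,e}=S_{t,e}(\iota(j_e(x_t^\pi)))$. If $M_t^\pi=M_t$, then $s_t$ is the true sign vector. Exactly one choice of $\pi_t$ then makes $I_t=1$, and that choice gives $M_{t+1}^\pi=M_{t+1}$. The other choice makes $I_t=0$. By induction,

$$f_{\mathbf S}(y)-1=\sum_\pi F_\pi(c^\pi).\tag{9}$$

**Step 2: expand in the formal bits.** Write

$$F_\pi(c)=\sum_{\alpha=(\alpha_t)}\widehat F_\pi(\alpha)\,(-1)^{\sum_t\sum_{e\in\alpha_t}c_{t,e}}.$$

We claim that a nonconstant character with a nonzero coefficient has $\alpha_t\ne\emptyset$ for at least $k$ dates.

The factor $I_t$ has degree at most one in $s_t$, and a probe at $t+1$ contributes degree at most $J$. Neither kind of factor involves $s_1,\dots,s_k$. Thus $F_\pi$ is a linear combination of monomials $\prod_ts_t^{\gamma_t}$ with

$$|\gamma_t|\le J+1\ \text{ for all }t,\qquad\gamma_t=\emptyset\ \text{ for }t\le k .$$

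Take a nonconstant monomial, and let $t_*>k$ be its last date with $\gamma_t\ne\emptyset$. We eliminate the signs backwards in time, starting with $\alpha_{t_*}=\gamma_{t_*}$. At date $t$,

$$s_t^{\alpha_t}=(-1)^{\sum_{e\in\alpha_t}c_{t,e}}\,\Gamma_t,\qquad\Gamma_t=(-1)^{\sum_{e\in\alpha_t}v_e(j_{t,e})}.$$

Here $\Gamma_t$ is a function of $s_{t-1}$, and $\Gamma_1$ is a constant. Expand $\Gamma_t$ in monomials $s_{t-1}^\beta$. For each one, continue with the symmetric difference $\alpha_{t-1}=\beta\,\triangle\,\gamma_{t-1}$. It suffices to prove the claim for every sequence $(\alpha_t)$ produced in this way.

At each date the integers $j_{t,e}$ take at most two consecutive values, and their parities do not depend on $s_{t-1}$. Each root family is therefore read at a single position. Each channel other than a root is read by just one share. For $t\ge2$ it follows that

$$\Gamma_t=\prod_{i\in U_t}(-1)^{w_i(z_i-Q(s_{t-1}))},$$

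where the numbers $z_i$ and the set of channels $U_t$ do not depend on $s_{t-1}$. This set has two properties:

- It contains $\mathrm{ch}(e)$ for every $e\in\alpha_t$ whose owner is not a leaf.
- It contains a root if $1\le|\alpha_t|\le J+1$. To see this, split $\alpha_t$ by the parity of $j_{t,e}$ and apply (3) to a nonempty part.

In particular, $U_{t_*}$ contains a channel of level $k$.

Suppose that $U_t\ne\emptyset$, and let $i=\max U_t$. By Lemma 1, $\Gamma_t$ equals $s_{t-1}^{\mathcal E_i}$ times a function of the shares of lower channels. Every $\beta$ in its expansion therefore contains $\mathcal E_i$. Since $|\gamma_{t-1}|\le J+1<B$, some share of $\mathcal E_i$ remains in $\alpha_{t-1}$. Unless $i$ is a leaf, $U_{t-1}$ then contains a child of $i$.

Channels are ordered by level, so the highest level in $U_t$ falls by at most one at each backward step. Consequently $U_{t_*-l}$, and hence $\alpha_{t_*-l}$, is nonempty for $l=0,\dots,k-1$. This proves the claim.

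**Step 3: define the types.** A type consists of $\pi$, a sequence $\alpha$ allowed by the claim, and a partition $\alpha_t=\alpha_{t,0}\cup\alpha_{t,1}$ at each date. Put

$$u_{t,\eta}=\iota(\lfloor x_t^\pi\rfloor-\eta).$$

Let $a_\tau(y)$ be $\widehat F_\pi(\alpha)$ times the indicator that $j_e(x_t^\pi)=\lfloor x_t^\pi\rfloor-\eta$ for all $t$, $\eta$ and $e\in\alpha_{t,\eta}$. Then (9) becomes (8), and properties 1 and 3 hold.

Finally, $\theta_t$ depends only on $y_1,\dots,y_{t-1}$ and $\pi$. By Poisson summation, the conditional density of $x_t^\pi$ modulo $P$ is uniform up to a factor $1+O(e^{-(P\Delta)^{-2}})$. Property 2 follows from the uniformity of $(\iota(j),\iota(j-1))$. ∎

We record two consequences. Call a type *empty* if all its sets are empty. For any other type, $\chi_\tau$ averages to zero over independent uniform tables, because $\alpha_{t,0}$ and $\alpha_{t,1}$ are disjoint. So under $\mathbb Q_0$ the clusters are independent given the probes, with density

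$$f_0=1+\sum_{\tau\text{ empty}}a_\tau .$$

Next, identify $\mathbb F_2^W$ with the field $\mathbb F=\mathbb F_{2^W}$, so that a table is a vector in $\mathbb F^n$. Every nonzero $\mathbb F_2$-linear functional on $\mathbb F$ has the form $x\mapsto\operatorname{Tr}(qx)$ with $q\ne0$. When all tables equal $S$, we therefore have

$$\chi_\tau(y,S)=(-1)^{\operatorname{Tr}\langle V_\tau(y),S\rangle},\qquad V_\tau(y)=\sum_{(t,\eta):\,\alpha_{t,\eta}\ne\emptyset}q_{t,\eta}\,\mathbf e_{u_{t,\eta}(y)}.\tag{10}$$

Here $\mathbf e_u$ is a coordinate vector, and the nonzero coefficients $q_{t,\eta}$ depend only on $\tau$.

### A.8 Proof of Theorem 3

**Lemma 5.** *Let $\hat y\in[-1,1]$ be any forecast of $y_{t+1}$, and put $\phi=\hat y\sin y_{t+1}$. Then $\mathbb E_0\phi=0$. If $\hat y$ has excess risk at most $\Delta^2$ under $\mathbb P_S$, then $\mathbb E_S\phi\ge2\Delta^2$.*

*Proof.* Put $m=m_{t+1}$. Integrating out $\epsilon_{t+1}$ gives $\mathbb E\phi=e^{-1/2}\,\mathbb E[\hat y\sin m]$.

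Under $\mathbb P_0$, the table $S_t$ is independent of $(\hat y,\epsilon_t)$, and flipping all its bits changes the sign of $m$. Thus $\mathbb E_0\phi=0$.

Under $\mathbb P_S$, Proposition 1 gives $\|m\|_2\ge3\Delta$. Since $m\sin m\ge\frac56m^2$ for $|m|\le1$,

$$\mathbb E_S[\hat y\sin m]\ge\tfrac56\|m\|_2^2-\Delta\|m\|_2\ge\tfrac92\Delta^2 .$$

Multiplying by $e^{-1/2}$ proves the claim. ∎

If Theorem 3 fails, then some polynomial-time forecaster has worst-case risk at most $N^{-a}$, for some $a>0$ and all large $N$. Put

$$\kappa=\lceil2d/a\rceil,\qquad b=\kappa+5d .$$

Take $k_0$ from (A3) for $c=2b+2$, and put $k=2k_0^2+4b+2$. These choices fix the hard family and the field $\mathbb F$. With $N=n^\kappa$, the forecaster has risk at most $\Delta^2$ for every $g_S$. We use it to solve sparse LPN over $\mathbb F$.

**Step 1: equations of a prescribed shape.** Let $\mathcal O$ be the orbit, under coordinate permutations, of a vector with $p$ nonzero entries, where $2k_0^2\le p\le2L_1$. Put $p'=\lceil p/k_0\rceil$ and $j=p'k_0-p$. Then $0\le j<k_0$ and $p'\ge2j$.

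Draw pairs of LPN samples until the sum of their vectors has exactly $2k_0-1$ nonzero entries. Since $|\mathbb F|>2$, each attempt succeeds with probability at least $1/(Cn)$. Add $j$ such pairs and $p'-2j$ fresh samples, obtaining $(V,Z)$. Repeat the whole procedure until $V\in\mathcal O$.

The supports of these pieces are disjoint with probability tending to one. Their nonzero entries are independent and uniform, by invariance under rescaling of coordinates. So each repetition succeeds with probability at least $1/C$, and the expected number of samples used is $O(n)$. By permutation invariance, $V$ is uniform on $\mathcal O$.

No decision has looked at the labels. Also, $\mathbb E(-1)^{\operatorname{Tr}\nu}=1/2$. Hence the bounded variable $\xi=2^{p'}(-1)^{\operatorname{Tr}Z}$ satisfies

$$\mathbb E[\xi\mid V]=\begin{cases}(-1)^{\operatorname{Tr}\langle V,S\rangle}&\text{in the planted case with secret }S,\\0&\text{in the null case.}\end{cases}$$

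**Step 2: a Gaussian vector with a noisy character.** Let $\tau$ be a nonempty type, so that (10) has $k'\ge k$ terms. Evaluate (10) at independent uniform indices, and let $\mathcal O$ be the orbit of the resulting vector. Abort if it has fewer than $2k_0^2$ nonzero entries.

An abort requires that fewer than $2k_0^2$ index values occur exactly once. The $k'$ indices then take at most $k'/2+k_0^2$ distinct values. This has probability $O(n^{k_0^2-k'/2})=O(n^{-2b-1})$.

Otherwise obtain $(V,\xi)$ from Step 1, and draw standard Gaussian vectors $y$ until $V_\tau(y)=V$. By Lemma 4(2), this takes expected polynomial time. By the same property, $(y,\xi)$ is within total variation $O(n^{-2b-1})$ of an ideal pair with

$$y\sim\mathcal N(0,I_\ell),\qquad|\xi|\le C,\qquad\mathbb E[\xi\mid y]=\begin{cases}\chi_\tau(y,S)&\text{planted},\\0&\text{null}.\end{cases}$$

For an empty type, draw a Gaussian $y$ and put $\xi=1$.

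**Step 3: one cluster.** Choose $\tau$ uniformly from $\mathcal T$ and obtain $(y,\xi)$ from Step 2. Accept $y$ with probability

$$\tfrac12\big(1+|\mathcal T|\,a_\tau(y)\,\xi\big),$$

which lies in $[0,1]$ by Lemma 4(1). Repeat until acceptance.

With ideal pairs, the acceptance probability given $y$ is $f_S(y)/2$ in the planted case and $f_0(y)/2$ in the null case. The accepted vector therefore has the corresponding cluster law, after two trials on average.

**Step 4: the test.** Draw probes and apply Step 3 to generate $n^{5d}$ independent paths. With ideal pairs, their law is $\mathbb Q_S$ in the planted case and $\mathbb Q_0$ in the null case.

There are $O(n^{b+5d})=O(n^{2b})$ trials in expectation. The accumulated error from Step 2 is thus $o(1)$, and the expected number of LPN samples is $O(n^{2b+1})$. By Markov's inequality, we can impose the budget $n^{2b+2}$ and a polynomial time limit at a further cost of $o(1)$. By Lemma 3, replacing $\mathbb Q$ with $\mathbb P$ costs at most $n^{5d-b}=o(1)$.

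Finite precision suffices. The simulation uses piecewise polynomial operations with polynomially bounded slopes. Its discontinuous decisions compare variables of polynomially bounded density with thresholds. Polynomially many working digits therefore reproduce the law of the digits read by the forecaster, up to an exponentially small error.

Run the forecaster on the first $N$ values of each path, and average $\hat y_{N+1}\sin y_{N+1}$ over the paths. Under $\mathbb P_S$ or $\mathbb P_0$, the average has variance at most $n^{-5d}=o(\Delta^4)$. By Lemma 5, its mean is at least $2\Delta^2$ in the planted case and zero in the null case. Comparing it with $\Delta^2$ distinguishes the two cases with error tending to zero. This contradicts (A3). ∎

### A.9 Proof of Theorem 4

Put

$$\kappa=\lceil3d/a\rceil,\qquad n=\lceil N^{1/\kappa}\rceil,\qquad b=2\kappa+2d+1,\qquad k=2b .$$

For large $N$ we have $N\le n^\kappa$, $\Delta^2\ge N^{-a}$ and $\ell_N\le\sqrt n$. We first show that every query satisfies

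$$\operatorname{avg}_S\,|\mathbb E_S\phi-\mathbb E_0\phi|\le Cn^{-b},\tag{11}$$

where the average is over uniform tables.

By Lemma 3, we may work with $\mathbb Q_S$ and $\mathbb Q_0$. Each cluster meeting $[1,\ell_N]$ has a probe in $[1,\ell_N+L]$. Hence at most $2b$ clusters meet the window, except with probability $O(n^{-b})$.

Condition on such a probe pattern and multiply out the expansions (8). The terms in which every type is empty give the density under $\mathbb Q_0$. The difference of expectations is therefore a sum of boundedly many terms

$$\Theta(S)=\mathbb E\big[\tilde a(y)(-1)^{\operatorname{Tr}\langle V(y),S\rangle}\big].$$

Here $y$ is standard Gaussian, $|\tilde a|\le C$, and $V(y)$ is a sum of $k'\ge k$ coordinate vectors with nonzero coefficients. Their indices are independent and uniform, up to the factor in Lemma 4(2).

Let $y'$ be an independent copy of $y$. Orthogonality of characters gives

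$$\operatorname{avg}_S\Theta(S)^2\le C\,\mathbb P\big(V(y)=V(y')\big)\le Cn^{-k'} .$$

The last inequality holds because equality of the two vectors requires each of the $2k'$ indices to coincide with another. Since $k=2b$, (11) follows.

Now answer every query $\phi$ with $\mathbb E_0\phi$. The queries and the output $F$ then do not depend on $S$. By (11) and Markov's inequality, all answers are valid for a uniform $S$, except with probability $CN^2n^{-b}=o(1)$.

Apply (11) once more, to $\phi=F(y_1,\dots,y_{\ell_N-1})\sin y_{\ell_N}$. Since $\mathbb E_0\phi=0$, we have $\mathbb E_S\phi<2\Delta^2$ except with probability $Cn^{2d-b}=o(1)$. By Lemma 5, the excess risk of $F$ then exceeds $\Delta^2\ge N^{-a}$.

Averaging over the method's own randomness gives a table $S$ for which both events hold with probability at least $1/2$. For this table, replace any invalid answer by the exact expectation. Proposition 1 shows that $g_S\in\mathcal G_r$, which completes the proof. ∎
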